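# Attainable Worst Case Rates of Variable-Basis Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sequences that occur, up to constant factors, as worst case errors in approximation of a variation ball by linear combinations of $n$ basis functions are determined. In a Hilbert space, if this error is written as $\kappa_n/\sqrt n$, then $\kappa_N\le 12\,\kappa_n\log_2(2/\kappa_n)$ for all $N\ge n$. Thus an improvement of the Maurey–Jones–Barron bound at one size persists at all larger sizes, up to a logarithm. The logarithm is necessary, and an inequality of this form is the only restriction besides monotonicity. Analogous characterizations are proved in $\mathcal L_r$ spaces and for $l_\tau$ hulls with $\tau<1$, where the logarithm disappears.**

***Index Terms*—Approximation by variable-basis functions, attainable rates, Maurey–Jones–Barron bound, neural networks, variation norm.**

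## I. INTRODUCTION

The choice of the size of a feedforward network rests on knowing how its accuracy changes as hidden units are added. For networks with a linear output unit, this is a problem of approximation by linear combinations of $n$ elements of a set $G$, called a variable basis or dictionary. The natural class of target functions is the closed symmetric convex hull of $G$, that is, the unit ball in $G$-variation.

Maurey (see [1]), Jones [2], and Barron [3] have shown that in a Hilbert space the worst case error $\delta_n$ on this ball is $O(1/\sqrt n)$. Darken *et al.* [4] have treated $\mathcal L_r$ spaces. Makovoz [5] has improved the bound by means of covering numbers of $G$. Siegel and Xu [6] and Li and Siegel [7] have bounded the error by entropy numbers of the ball, and Tinarrage [8] has found the optimal dimension-dependent constant for convex combinations. Possible rates for individual functions have been studied by Almira and Oikhberg [9] and by Burusheva and Temlyakov [10].

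This work is motivated by a theorem of Kůrková and Sanguineti [11]: for an infinite orthonormal basis, $\delta_n=1/(2\sqrt n)$. The advantage over the general bound is the same at every size. For other dictionaries it can be much greater and can vary with $n$. *Can a dictionary that beats the general bound at one size lose its advantage at a larger size? More generally, which sequences $(\delta_n)$ are possible?* To our knowledge, these questions have not been considered. The upper bounds above depend on the geometry of $G$ and do not compare the worst case errors at two sizes.

We answer both questions up to constant factors. An advantage can be lost only to the extent of its own logarithm. In particular, a dictionary for which the order $1/\sqrt n$ is tight along a subsequence has that order at every size. Conversely, every nonincreasing positive sequence obeying the logarithmic restriction is the rate of some dictionary.

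Two ideas are borrowed. The upper bound uses a truncated form of the unbiased multilevel estimator described by Blanchet, Glynn, and Pei [12], here applied to a selection of near-best approximants. (Multilevel debiasing has also been applied to compression [13].) The constructions, and the contrast between $\tau=1$ and $\tau<1$, were suggested by the work of Kalton [14] and Ribe [15] on quasi-linear maps. Related logarithmic estimates for approximately convex sets have been given by Dilworth, Howard, and Roberts [16].

Section II fixes the notation. Section III states the results, Section IV discusses them, and Section V contains the proofs.

## II. PRELIMINARIES

### A. Dictionaries and Variation Balls

Let $(X,\|\cdot\|)$ be a real Banach space. A *dictionary* is a nonempty set $G\subset X$ with $\|g\|\le1$ for all $g\in G$. We write $\operatorname{span}_nG$ and $\operatorname{conv}_nG$ for the linear and the convex combinations of at most $n$ of its elements. If $G$ consists of the functions computable by one hidden unit, then $\operatorname{span}_nG$ consists of those computable by a network with $n$ such units.

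For $Y,M\subset X$, set
$$\|f-M\|=\inf_{g\in M}\|f-g\|,\qquad \delta(Y,M)=\sup_{f\in Y}\|f-M\|.$$
The *deviation* $\delta(Y,M)$ is unchanged when $Y$ or $M$ is replaced by its closure. The unit ball in $G$-variation is $B_G=cl\operatorname{conv}(G\cup-G)$, and our main object is
$$\delta_n=\delta_n(G)=\delta(B_G,\operatorname{span}_nG).$$

For $0<\tau\le1$, the *$l_\tau$ hull* $W_\tau(G)$ is the closure of the set of finite sums $\sum c_ig_i$ with $g_i\in G$ and $\sum|c_i|^\tau\le1$. We put $\delta_n^{(\tau)}(G)=\delta(W_\tau(G),\operatorname{span}_nG)$, so that $\delta_n^{(1)}=\delta_n$. The notation $a_n\asymp a_n'$ means that $a_n/a_n'$ stays between two positive constants.

### B. Normalized Errors

Throughout, $1<p\le2$ and $q=p/(p-1)\ge2$. The space $X$ has *type $p$* with constant $T\ge1$ if
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le T^p\sum_i\mathbb E\|\xi_i\|^p\tag{1}$$
for every finite family of independent, finitely valued, zero-mean random vectors. Hilbert spaces have type 2 with $T=1$. For $1<r<\infty$, the spaces $l_r$ and $\mathcal L_r[0,1]$ have type $\min(r,2)$ [17, Ch. 9].

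In a space of type $p$, define
$$\kappa_n=n^{1/q}\delta_n .$$
The Maurey–Jones–Barron bound states that $\kappa_n\le2T$, and that $\kappa_n\le1$ in a Hilbert space. The theorem of [11] quoted above states that $\kappa_n=1/2$ for an orthonormal basis.

Finally, let
$$\lambda(t)=\log_2(2+1/t),\qquad \omega(t)=t\lambda(t),\qquad\omega(0)=0 .$$
The function $\omega$ is continuous and increasing, $\omega(t)\ge t$, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

## III. ATTAINABLE RATES OF APPROXIMATION

We first bound the errors at all larger sizes by the error at a single size.

*Theorem 1:* Let $G$ be a dictionary in a space $X$ of type $p$, and let $C=3T(2q+2T+3)$.

i) For all $N\ge n\ge1$,
$$\kappa_N\le C\,\omega(\kappa_n).$$

ii) If $X$ is a Hilbert space and $p=2$, then for all $y\in X$, $f\in B_G$, and integers $m,n\ge1$, $K\ge0$,
$$\|y-\operatorname{span}_{4mn}G\|^2\le\|y-f\|^2+\frac1{mn}\Big((2K+1)\kappa_n+2^{-K/2}\sqrt{1-\|f\|^2}\Big)^2 .$$
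In particular, $\kappa_N\le12\,\kappa_n\log_2(2/\kappa_n)$ whenever $N\ge n$ and $\kappa_n>0$.

The logarithmic factor does not depend on $N$. This immediately gives a dichotomy, as well as a limit on the length of a plateau of the error.

*Corollary 1:* Let $G$ and $C$ be as in Theorem 1.

i) Either $\inf_n\kappa_n>0$ or $\kappa_n\to0$. More precisely, $\limsup_n\kappa_n\le C\omega(\inf_n\kappa_n)$.

ii) If $\kappa_n>0$ and $N\ge(2C\lambda(\kappa_n))^q\,n$, then $\delta_N\le\delta_n/2$.

The next theorem shows that the logarithm is necessary, even when the accuracy at size $n$ is achieved by convex combinations.

*Theorem 2:* There is $c=c(p)>0$ with the following property. For every $n\ge1$ and $t\in(0,1]$, there is a dictionary $G$ in $l_p$ such that $\delta(B_G,\operatorname{conv}_nG)\le t\,n^{-1/q}$ and, for all $N\ge n$,
$$\delta_N(G)\ge c\min\Big\{\frac t{n^{1/q}},\ \frac{\omega(t)}{N^{1/q}}\Big\}.\tag{2}$$

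By Theorem 1 and the monotonicity of $(\delta_n)$, the minimum in (2) is the exact order, uniformly in $t$, $n$, and $N$, of the largest $\delta_N$ compatible with $\kappa_n\le t$.

Further restrictions might be expected when many sizes are considered together. Our main result shows that there are none.

*Theorem 3:* Let $X$ be an infinite-dimensional Hilbert space and $p=2$, or let $X=\mathcal L_r[0,1]$ with $1<r<\infty$ and $p=\min(r,2)$. Let $(a_n)$ be positive and nonincreasing, and put $b_n=n^{1/q}a_n$. The following are equivalent:

i) there is a dictionary $G$ in $X$ with $\delta_n(G)\asymp a_n$;

ii) there is $M\ge1$ such that
$$b_N\le M\,b_n\log_2(2+1/b_n)\qquad\text{for all }N\ge n.\tag{3}$$

In this case $G$ can be chosen to be a countable set of unit vectors, compact if $b_n\to0$.

For example, let $\alpha>1/2$ and $1=n_1<n_2<\cdots$, and put $a_n=n_j^{-\alpha}$ for $n_j\le n<n_{j+1}$. By Theorem 3, this staircase is the rate of a dictionary in a Hilbert space if and only if
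$$n_{j+1}/n_j=O(\log^2 n_j)\qquad\text{as }j\to\infty .$$

Among the hulls $W_\tau(G)$, only the variation ball produces a logarithm.

*Theorem 4:* Let $X$, $p$, and $(a_n)$ be as in Theorem 3, let $0<\tau<1$, and put $b_n=n^{1/\tau-1/p}a_n$. There is a dictionary $G$ in $X$ with $\delta_n^{(\tau)}(G)\asymp a_n$ if and only if, for some $M$, $b_N\le Mb_n$ for all $N\ge n$.

## IV. DISCUSSION

Theorem 1 applies to any bounded family of hidden units. It needs no compactness, orthogonality, or bound on output weights. It can also be read backwards: a lower bound at one size gives lower bounds at all smaller sizes. Part ii) has the form of the oracle inequalities of Barron, Cohen, Dahmen, and DeVore [18]. For $N\ge4n$ terms, it replaces their remainder of order $1/N$ by one of order $\omega(\kappa_n)^2/N$.

This information cannot be recovered from covering numbers. For $p=2$, the dictionary constructed for Theorem 2 contains infinitely many elements at mutual distances of order at least $\sqrt t$. The bounds in [5]–[7] therefore give nothing better than the order $\sqrt{t/N}$, whereas Theorem 1 gives $\omega(t)/\sqrt N$.

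Linear, as opposed to convex, combinations are essential. In $l_2$, consider the bounded set
$$G=\{\pm(\varepsilon e_0+e_i):i\ge1\}\cup\operatorname{conv}\{\pm e_i:i\ge1\}.$$
Then $\delta(B_G,\operatorname{conv}_1G)\le\varepsilon$ and $\varepsilon e_0\in B_G$. A convex combination of $N$ elements that puts weight at most $3/4$ on the vectors $\varepsilon e_0+e_i$ is at distance at least $\varepsilon/4$ from $\varepsilon e_0$. If the weight is larger, the corresponding coordinates, at most $N$ in number, sum to at least $1/2$, and the distance is at least $1/(2\sqrt N)$. So the convex error stays at least $\varepsilon/4$ up to $N=4/\varepsilon^2$, far beyond the range in Corollary 1 ii).

The characterizations hold up to constant factors, which we have not optimized. The dictionaries in Theorems 3 and 4 are built for the purpose, and their approximants use large output weights. We do not determine which rates occur for a prescribed type of unit, such as sigmoidal perceptrons.

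## V. PROOFS

### A. Proof of Theorem 1

By continuity, it suffices to approximate $f\in\operatorname{conv}(G\cup-G)$. Such an $f$ is the mean of a finitely valued random element $\gamma$ of $G\cup-G$. Fix $\varepsilon>\delta_n$. Choose a map $\Phi:B_G\to\operatorname{span}_nG$ such that $\|x-\Phi(x)\|\le\varepsilon$ for all $x$, and $\Phi(x)=x$ on $B_G\cap\operatorname{span}_nG$. All random vectors below are finitely valued, so $\Phi$ needs no regularity.

Let $Y_k$ be the average of $2^kn$ independent copies of $\gamma$, let $Y_k'$ be an independent copy of $Y_k$, and set
$$D_k=\frac{\Phi(Y_k)+\Phi(Y_k')}2-\Phi\Big(\frac{Y_k+Y_k'}2\Big).$$
Then $D_k\in\operatorname{span}_{3n}G$. The expression vanishes when $\Phi$ is replaced by the identity, so $\|D_k\|\le2\varepsilon$. Moreover,
$$\mathbb ED_k=\mathbb E\Phi(Y_k)-\mathbb E\Phi(Y_{k+1}),\qquad\mathbb E\Phi(Y_0)=\mathbb EY_0=f.$$

Let $J$ be uniform on $\{0,\dots,K-1\}$ and independent of these vectors. Put $Z=\Phi(Y_K)+KD_J$, with $Z=Y_0$ if $K=0$. Telescoping gives
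$$Z\in\operatorname{span}_{4n}G,\qquad\mathbb EZ=f,\qquad\|Z-f\|\le\|Y_K-f\|+(2K+1)\varepsilon.\tag{4}$$
The average $\bar Z$ of $m$ independent copies of $Z$ lies in $\operatorname{span}_{4mn}G$.

i) By (1), $(\mathbb E\|Y_K-f\|^p)^{1/p}\le2T(2^Kn)^{-1/q}$. Apply (1) to $\bar Z-f$, use (4) with Minkowski's inequality, and let $\varepsilon\downarrow\delta_n$. This yields
$$(mn)^{1/q}\delta_{4mn}\le T\big((2K+1)\kappa_n+2T\,2^{-K/q}\big).$$
We may assume $\kappa_n>0$. For $K=\lceil q\lambda(\kappa_n)\rceil$ we have $2^{-K/q}\le\kappa_n$, so the right-hand side is at most $T(2q+2T+3)\omega(\kappa_n)$.

If $N\ge4n$, take $m=\lfloor N/(4n)\rfloor$. Then $4mn\le N\le8mn$, and hence
$$\kappa_N\le\sqrt8\,(mn)^{1/q}\delta_{4mn}.\tag{5}$$
If $n\le N<4n$, monotonicity gives $\kappa_N\le2\kappa_n$. This proves i).

ii) In a Hilbert space,
$$\mathbb E\|y-\bar Z\|^2=\|y-f\|^2+\frac{\mathbb E\|Z-f\|^2}m,\qquad\mathbb E\|Y_K-f\|^2\le\frac{1-\|f\|^2}{2^Kn}.$$
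With (4), these give the first assertion. Taking $y=f$ and $K=\lceil2\log_2(1/\kappa_n)\rceil$, we obtain
$$\sqrt{mn}\,\delta_{4mn}\le(2K+2)\kappa_n\le4\kappa_n\log_2(2/\kappa_n).$$
Since $4\sqrt8<12$, the second assertion follows from (5) for $N\ge4n$, and from monotonicity otherwise. □

### B. Proof of Theorem 2

It is convenient to allow terms that count as fractions of a unit. A *priced system* is a set of vectors, called *pieces*, each with a positive *price*. Let $\mathcal P_n$ be the set of linear combinations, with arbitrary coefficients, of finitely many pieces whose prices total at most $n$. Each $\mathcal P_n$ is closed under scalar multiplication, and $\mathcal P_n+\mathcal P_m\subset\mathcal P_{n+m}$.

Fix $\beta,\eta>0$ and an integer $L\ge1$. Let $z$ and $e_{i,l}$ ($i\ge1$, $1\le l\le L$) be distinct coordinate vectors of $l_p$. The *block* with parameters $(\beta,\eta,L)$ is the priced system
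$$d_{i,l}=\frac\beta Lz+\eta\,2^{l/q}e_{i,l},\qquad\text{where }d_{i,l}\text{ has price }2^{-l}.$$
Put $h_i=\sum_{l=1}^Ld_{i,l}\in\mathcal P_1$, and define $A>0$ by $A^p=2^{p-1}/(1-2^{1-p})$.

*Lemma 1:* A block has the following properties.

i) $\frac1m\sum_{i=1}^mh_i\to\beta z$ as $m\to\infty$.

ii) $\|\beta z-\mathcal P_N\|\ge\frac12\min\{\beta,\ L\eta N^{-1/q}\}$ for every $N\ge1$.

iii) Fix $i$ and $w\ge0$. The pieces $d_{i,l}$ with $2^lw\ge2$ have total price at most $w$. If $|\theta_l|\le1$ for all $l$, then
$$\Big\|w\sum_{l:\,2^lw<2}\theta_l\,\eta\,2^{l/q}e_{i,l}\Big\|^p\le(A\eta)^p\,w .$$

*Proof:* i) The vectors $h_i-\beta z$ have equal norms and disjoint supports, and $p>1$.

ii) Let $x=\sum_{(i,l)\in S}c_{i,l}d_{i,l}$ with $\sum_S2^{-l}\le N$. Write $x=uz+\nu$, where $\nu$ has no $z$-coordinate. By Hölder's inequality,
$$|u|\le\frac\beta L\sum_S|c_{i,l}|\le\frac\beta L\Big(\sum_S2^{-l}\Big)^{1/q}\Big(\sum_S2^{lp/q}|c_{i,l}|^p\Big)^{1/p}\le\frac{\beta N^{1/q}}{L\eta}\|\nu\| .$$
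Both $|\beta-u|$ and $\|\nu\|$ are at most $\|\beta z-x\|$. Hence
$$\beta\le\Big(1+\frac{\beta N^{1/q}}{L\eta}\Big)\|\beta z-x\|,$$
which implies ii).

iii) We may assume $w>0$. As $p/q=p-1$, the claims follow from the geometric sums
$$\sum_{l:\,2^{-l}\le w/2}2^{-l}\le w,\qquad\sum_{l:\,2^l<2/w}2^{l(p-1)}\le A^pw^{1-p}.\qquad\square$$

To prove Theorem 2, take the block with
$$\eta=\frac t{7+2A},\qquad\beta=\eta\,n^{-1/q},\qquad L=\lfloor\lambda(t)\rfloor .$$
Then $L\ge\lambda(t)/2$ and $2^L\le3/t$. Let $\Omega$ be the symmetric convex set of finite sums $\sum c_{i,l}d_{i,l}$ with $\sum_i\max_l|c_{i,l}|\le1$, and let
$$G=\Omega\cap\mathcal P_1 .$$
Elements of $\Omega$ have norm at most
$$\beta+\eta L2^{L/2}\le\eta(1+2^{L+1})\le7\eta/t\le1,$$
so $G$ is a dictionary.

Every $x\in\Omega$ can be written as $x=\sum_iw_i\sum_l\theta_{i,l}d_{i,l}$ with $w_i\ge0$, $\sum w_i\le1$, and $|\theta_{i,l}|\le1$. The inner sums and $0$ belong to $G$, so $B_G=cl\,\Omega$. By Lemma 1 i), $\beta z\in B_G$. Since $\operatorname{span}_NG\subset\mathcal P_N$, Lemma 1 ii) gives (2) with $c=1/(4(7+2A))$.

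It remains to approximate such an $x$ from $\operatorname{conv}_nG$. Place consecutive intervals $I_i$ of lengths $nw_i$ in $[0,n]$, and let $w_{ij}$ be the length of $I_i\cap[j-1,j]$. For $j=1,\dots,n$, set
$$y_j=\sum_iw_{ij}\sum_{l:\,2^lw_{ij}\ge2}\theta_{i,l}d_{i,l}.$$
As $\sum_iw_{ij}\le1$, Lemma 1 iii) shows that $y_j\in G$. Also,
$$x-\frac1n\sum_jy_j=uz+\frac1n\sum_{i,j}\nu_{ij},\qquad\nu_{ij}=w_{ij}\sum_{l:\,2^lw_{ij}<2}\theta_{i,l}\,\eta\,2^{l/q}e_{i,l},$$
where $|u|\le\beta$.

The vector $\nu_{ij}$ vanishes unless $0<w_{ij}<1$, which for each $i$ happens for at most two values of $j$. Vectors with different $i$ have disjoint supports. Thus Lemma 1 iii) gives
$$\Big\|\sum_{i,j}\nu_{ij}\Big\|^p\le2^{p-1}(A\eta)^p\sum_{i,j}w_{ij}\le(2A\eta)^pn .$$
The error is therefore at most $(1+2A)\eta\,n^{-1/q}\le t\,n^{-1/q}$. □

### C. Proof of Theorem 3

We shall use one block for each size. The next lemma converts priced systems into a single dictionary for which, at size $n$, the first $n-1$ systems contribute no error.

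*Lemma 2:* Let $E_1,E_2,\dots$ be subspaces of $l_p$ spanned by pairwise disjoint finite sets of coordinate vectors. Consider a priced system in which each piece lies in some $E_N$. Let $H_N\subset E_N\cap\mathcal P_1$ be finite nonempty sets of vectors of norm at most 3. Let $(a_n)$ be a positive nonincreasing null sequence, let $0<\tau\le1$, and put
$$\Delta_n=\delta\Big(W_\tau\Big(\bigcup_{N\ge n}H_N\Big),\ \mathcal P_n\Big).$$
Then there is a countable set $G$ of unit vectors in $l_p$ such that
$$\Delta_n/8\le\delta_n^{(\tau)}(G)\le\Delta_n+a_n\qquad\text{for all }n\ge2 .$$
If $\max_{h\in H_N}\|h\|\to0$, then $G$ is compact.

*Proof:* Adjoin new coordinate vectors $z_0$ and $u_{k,j}$ ($1\le j\le k$). Set
$$U_k=\operatorname{span}\{u_{k,1},\dots,u_{k,k}\},\qquad V_k=\mathbb Rz_0+\sum_{j\le k}(E_j+U_j),\qquad S_n=V_{n-1}+\mathcal P_n .$$
The sets $S_n$ increase, are closed under scalar multiplication, and satisfy $S_n+S_m\subset S_{n+m}$.

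*Construction.* For each $n\ge2$, choose a countable dense subset $F_n$ of $S_n$. Assign distinct integers $k$ to the pairs $(n,s)$ with $s\in F_n$, in such a way that $k\ge n$ and $s\in V_k$. This is possible because each $s$ lies in $V_k$ for all large $k$. Denote the pair with label $k$ by $(n_k,s_k)$.

With $R_k=2^{k+2}(1+\|s_k\|)$, define
$$\rho_{k,j}=R_ku_{k,j}+\Lambda_kz_0\quad(j<n_k),\qquad\rho_{k,n_k}=-\sum_{j<n_k}\rho_{k,j},\qquad x_{k,j}=\frac{s_k}{n_k}+\rho_{k,j}.$$
Choose $\Lambda_k$ so large that each $x_{k,j}$ is nonzero and its normalization is within $a_k$ of $z_0$ or $-z_0$. The vectors $x_{k,1},\dots,x_{k,n_k}$ form the *$k$th group*. They lie in $V_k$, and their sum is $s_k$.

Let $G$ consist of $\pm z_0$ and the normalizations of all $x_{k,j}$ and all $z_0+h$ with $h\in\bigcup_N H_N$. If $\max_{h\in H_N}\|h\|\to0$, then every neighborhood of $\{z_0,-z_0\}$ contains all but finitely many elements of $G$, so $G$ is compact.

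*Upper bound.* Summing groups shows that $F_n\subset\operatorname{span}_nG$, so it suffices to approximate from $S_n$. Let $f=\sum c_ig_i$ with $g_i\in G$ and $\sum|c_i|^\tau\le1$. In particular, $\sum|c_i|\le1$. The terms fall into three classes.

- Those coming from $\pm z_0$, from $H_N$ with $N<n$, or from groups with $k<n$ lie in $V_{n-1}$.
- Those from groups with $k\ge n$ have a sum within $a_n$ of $\mathbb Rz_0$.
- The others have a sum in $\mathbb Rz_0+W_\tau(\bigcup_{N\ge n}H_N)$, because $\|z_0+h\|\ge1$.

Hence $\|f-S_n\|\le\Delta_n+a_n$.

*Lower bound.* Let $f=\sum c_ih_i$ be a finite sum with $h_i\in\bigcup_{N\ge n}H_N$ and $\sum|c_i|^\tau\le1$. Then $\tilde f=\sum c_i(z_0+h_i)$ belongs to $4W_\tau(G)$. Take $y\in\operatorname{span}_nG$, and write it using at most $n$ of the vectors $z_0$, $z_0+h$, $x_{k,j}$.

If a group with $k\ge n$ enters with coefficients $t_1,\dots,t_{n_k}$, its contribution is a multiple of $z_0$ plus $\bar t_ks_k+v_k$, where
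$$\bar t_k=\frac1{n_k}\sum_jt_j,\qquad v_k=R_k\sum_{j<n_k}(t_j-t_{n_k})u_{k,j}.$$
Call the group *complete* if all $t_j\ne0$. A complete group uses $n_k$ terms, and $\bar t_ks_k\in S_{n_k}$. In an incomplete group some $t_j$ is zero. Since $|t_j-t_{n_k}|\le\|v_k\|/R_k$ for all $j$, it follows that $\max_j|t_j|\le2\|v_k\|/R_k$, and so
$$\|\bar t_ks_k\|\le2^{-k-1}\|v_k\| .$$

Let $v=\sum_{k\ge n}v_k$, and let $e$ be the sum of the vectors $\bar t_ks_k$ over the incomplete groups with $k\ge n$. As $\|v_k\|\le\|v\|$, we have $\|e\|\le\|v\|/2$. The groups with $k<n$ lie in $V_{n-1}$, and each $z_0+h$ lies in $S_1$. Counting terms, we obtain
$$y=s+v+e\qquad\text{with }s\in S_n .$$

Let $P$ and $Q$ be the coordinate projections onto the closed spans of $\bigcup_{N\ge n}E_N$ and $\bigcup_{k\ge n}U_k$, respectively. Since $Q\tilde f=Qs=0$ and $Qv=v$,
$$\|\tilde f-y\|\ge\|v+Qe\|\ge\|v\|-\|e\|\ge\|e\| .$$
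Since $P\tilde f=f$, $Pv=0$, and $Ps\in\mathcal P_n$,
$$\|f-\mathcal P_n\|\le\|P(\tilde f-y)\|+\|Pe\|\le2\|\tilde f-y\| .$$
Taking the infimum over $y$ gives $\|f-\mathcal P_n\|\le8\,\delta_n^{(\tau)}(G)$. □

We now prove Theorem 3. The implication i) ⇒ ii) follows from Theorem 1 and the properties of $\omega$.

Assume ii). It suffices to construct $G$ in $l_p$, because $X$ contains an isometric copy of $l_p$. In $\mathcal L_r[0,1]$, such a copy is spanned by disjointly supported functions if $r\le2$, and by independent Gaussian variables if $r>2$. By (3) with $n=1$, the sequence $(b_n)$ is bounded. Division by a constant greater than 1 preserves (3), so we may assume $b_n\le1$. Put
$$L_N=\lfloor\lambda(b_N)\rfloor,\qquad\eta_N=b_N/L_N .$$

We first check that
$$\eta_N\le8M^2b_n\qquad\text{for all }N\ge n.\tag{6}$$
As $2+u^2\le4^u$ for $u\ge1$, we have $\omega(t)\le2\sqrt t$ on $(0,1]$. Hence (3) gives $1/b_n\le(2M/b_N)^2$. By Bernoulli's inequality,
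$$2+1/b_n\le(2+2M/b_N)^2\le(2+1/b_N)^{4M}.$$
Thus $\lambda(b_n)\le4M\lambda(b_N)\le8ML_N$. Substitution in (3) proves (6).

For each $N$, take a block with parameters $(a_N,\eta_N,L_N)$ on its own coordinates, and denote its vectors by $z_N$, $d_{N,i,l}$, $h_{N,i}$. Retain only the indices $i\le m_N$, where $m_N$ is so large that the average $f_N$ of $h_{N,1},\dots,h_{N,m_N}$ is within $a_N/4$ of $a_Nz_N$. This is possible by Lemma 1 i). Let $E_N$ be spanned by the coordinates involved, and let $H_N=\{h_{N,i}:i\le m_N\}$. As $2^{L_N}\le3/b_N$,
$$\|h_{N,i}\|\le a_N+b_N2^{L_N/2}\le3\sqrt{b_N}.$$
So Lemma 2 applies with $\tau=1$, and its dictionary is compact if $b_n\to0$. It remains to estimate $\Delta_n$.

For the lower bound, project onto $E_n$ and apply Lemma 1 ii). Since $L_n\eta_nn^{-1/q}=a_n$, we get $\|a_nz_n-\mathcal P_n\|\ge a_n/2$. Therefore
$$\Delta_n\ge\|f_n-\mathcal P_n\|\ge a_n/4 .$$

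For the upper bound, let $f=\sum_{N\ge n}\sum_ic_{N,i}h_{N,i}$ be a finite sum with $\sum|c_{N,i}|\le1$, and put $w_{N,i}=n|c_{N,i}|$. Expand $f$ in pieces, and keep the term $c_{N,i}d_{N,i,l}$ exactly when $2^lw_{N,i}\ge2$. By Lemma 1 iii), the result lies in $\mathcal P_n$.

The component of the discarded part along the vectors $z_N$ has norm at most $\sum|c_{N,i}|a_N\le a_n$. By Lemma 1 iii), disjointness of supports, and (6), the remaining component has norm at most
$$\frac1n\Big(\sum_{N,i}(A\eta_N)^pw_{N,i}\Big)^{1/p}\le8AM^2b_n\,n^{-1/q}=8AM^2a_n .$$

Lemma 2 now gives
$$a_n/32\le\delta_n(G)\le(2+8AM^2)\,a_n\qquad\text{for all }n\ge2 .$$
Finally, $0<\delta_2(G)\le\delta_1(G)\le1$, so $\delta_n(G)\asymp a_n$. □

### D. Proof of Theorem 4

*Necessity.* Fix $\varepsilon>\delta_n^{(\tau)}(G)$. Let $f=\sum_{i\in I}c_ig_i$ be a finite sum with $c_i\neq0$ and $\sum|c_i|^\tau\le1$. For $J\subset I$, put
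$$\mu(J)=\sum_{i\in J}|c_i|^\tau,\qquad f_J=\sum_{i\in J}c_ig_i .$$
By homogeneity, there is $y_J\in\operatorname{span}_nG$ such that $e_J=f_J-y_J$ satisfies $\|e_J\|\le\varepsilon\mu(J)^{1/\tau}$. We take $y_\emptyset=0$.

Split each nonempty $J$ at a weighted median into a disjoint union $J'\cup\{i\}\cup J''$ with $\mu(J'),\mu(J'')\le\mu(J)/2$. Then
$$D_J=e_J-e_{J'}-e_{J''}=y_{J'}+y_{J''}+c_ig_i-y_J$$
lies in $\operatorname{span}_{4n}G$ and has norm at most $2\varepsilon\mu(J)^{1/\tau}$.

Repeat the splitting until all sets are empty. This expresses $e_J$ as the sum of the vectors $D_{J^*}$, where $J^*$ runs over $J$ and its nonempty descendants. At depth $k$ there are at most $2^k$ such sets, each of mass at most $2^{-k}\mu(J)$. Hence
$$\sum_{J^*}\|D_{J^*}\|\le\Gamma\varepsilon\,\mu(J)^{1/\tau},\qquad\Gamma=\frac2{1-2^{1-1/\tau}} .$$
Select one $D_{J^*}$ with probability proportional to its norm, and divide it by that probability (take $0$ if all of them vanish). We obtain a random $\xi_J\in\operatorname{span}_{4n}G$ with $\mathbb E\xi_J=e_J$ and $\|\xi_J\|\le\Gamma\varepsilon\mu(J)^{1/\tau}$.

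Let $m$ be a power of 2. After $\log_2m$ rounds of splitting, $I$ consists of fewer than $m$ single indices and of possibly empty sets $J_1,\dots,J_m$, each of mass at most $1/m$. Keep the single terms, and replace each $f_{J_j}$ by $y_{J_j}+\xi_{J_j}$, independently. The result lies in $\operatorname{span}_{6mn}G$. Its difference from $f$ is a sum of $m$ independent zero-mean vectors of norm at most $2\Gamma\varepsilon m^{-1/\tau}$. By (1), letting $\varepsilon\downarrow\delta_n^{(\tau)}(G)$,
$$\delta^{(\tau)}_{6mn}(G)\le2T\Gamma\,m^{1/p-1/\tau}\,\delta_n^{(\tau)}(G).$$
For $N\ge6n$, choose $m$ with $6mn\le N<12mn$. For $n\le N<6n$, use monotonicity. In both cases
$$N^{1/\tau-1/p}\delta_N^{(\tau)}(G)\le2T\Gamma\,12^{1/\tau}\,n^{1/\tau-1/p}\delta_n^{(\tau)}(G),$$
which gives the stated condition.

*Sufficiency.* As before, we work in $l_p$ and assume $b_n\le1$. Let $E_N$ have dimension $2N$, and let $H_N$ consist of its coordinate vectors multiplied by $b_N$. Take the elements of all the sets $H_N$ as pieces, each of price 1.

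The vector $(2n)^{-1/\tau}\sum_{h\in H_n}h$ is at distance $(2n)^{-1/\tau}b_nn^{1/p}$ from $\mathcal P_n$. So $\Delta_n\ge2^{-1/\tau}a_n$.

For the upper bound, consider a combination of distinct elements of $\bigcup_{N\ge n}H_N$ with $\sum|c_i|^\tau\le1$, and keep the $n$ coefficients of largest modulus. The others have modulus at most $n^{-1/\tau}$, so their $p$th powers sum to at most $n^{1-p/\tau}$. Hence $\Delta_n\le Mb_nn^{1/p-1/\tau}=Ma_n$.

Lemma 2 yields a dictionary with $\delta_n^{(\tau)}(G)\asymp a_n$, the case $n=1$ being handled as in Theorem 3. □
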